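# MAXIMA OF PARTIAL SUMS OVER UPPER LAYERS: A COVARIANCE CRITERION UP TO DIMENSION THREE, AND ITS FAILURE IN DIMENSION FOUR

Claude

*Autonomous unpublished manuscript*

Attach a centered error $X_k$ to each point $t_k$ of an arbitrary fixed sequence in $R^d$, and let $M_n$ be the largest sum of the first $n$ errors over an upper layer. If $d\le 3$ and the $X_k^2$ are uniformly integrable, the covariances alone determine whether $M_n/n\to0$ in probability. For stationary errors of finite variance and $d\le3$, this gives a necessary and sufficient condition in terms of exponential sums. In every dimension, decay of these sums like $(\log n)^{-\gamma}$, $\gamma>4$, at each nonzero frequency implies $M_n/n\to0$ a.s. for all centered stationary ergodic errors. For $d\ge4$ there is no covariance criterion: on one design, two stationary ergodic sequences with the same covariances give the two extreme limits $0$ and $E(X_1^+)$.

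*AMS subject classifications.* Primary 60F15; secondary 60G10, 62G08, 06A07.

*Key words and phrases.* Upper layers, stationary ergodic sequences, monotone regression, comparison inequality, exponential sums, random partitions.

## 0. Introduction

Order $R^d$ coordinatewise. A set $U$ is an *upper layer* if $s\in U$ and $s\le t$ imply $t\in U$. Given a *design*, that is, a nonrandom sequence $\{t_k\}$ in $R^d$ with repetitions allowed, and centered errors $\{X_k\}$, put

$$M_n=\max_U\sum_{k\le n,\ t_k\in U}X_k,\qquad M_n^*=\max_U\Big|\sum_{k\le n,\ t_k\in U}X_k\Big|. \tag{0.1}$$

Let $\hat f_n$ be the nondecreasing least squares fit to the observations $f(t_k)+X_k$, $k\le n$. We call it *consistent* if $n^{-1}\sum_{k\le n}(\hat f_n(t_k)-f(t_k))^2\to0$ in probability for every bounded nondecreasing $f$. Consistency is governed by the maxima (0.1).

For independent errors, strong laws for $M_n$ were proved by Hanson, Pledger and Wright (1973) when $d=1$, and by Wright (1979) under a condition on the design. Wright also noted that i.i.d. errors at distinct points of the line $y=-x$ give $M_n/n\to E(X_1^+)$, the largest possible limit. Smythe (1980) asked which designs and classes of sets obey the strong law, and he allowed errors for which

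(0.2) $\{X_k\}$ is stationary, ergodic and integrable, with mean zero.

Under (0.2) he proved the law for designs sampled at random, independently of the errors, from a distribution whose continuous part vanishes on boundaries of upper layers. His theorem for arbitrary designs concerns orthants and requires independent errors. This leaves the following question.

(0.3) When the errors are dependent, for which designs does $M_n/n\to0$?

The later risk bounds in several dimensions, by Chatterjee, Guntuboyina and Sen (2018), Han et al. (2019) and Deng and Zhang (2020), are for independent errors. Dependence is allowed by Zhang (2002) for $d=1$, and by Fokianos, Leucht and Neumann (2020) for an estimator built from rectangles. We know of no earlier necessary and sufficient condition for (0.3).

The simplest sequences satisfying (0.2) are sinusoids with a random phase. They lead to the quantities

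$$D_n(\theta)=\max_U\frac1n\Big|\sum_{k\le n,\ t_k\in U}e(k\theta)\Big|,\qquad e(x)=e^{2\pi ix},\quad\theta\in R/Z. \tag{0.4}$$

For one fixed set $U$ the sum is linear in the errors, and the spectral theorem reduces every stationary sequence of finite variance to sinusoids; see Bellow and Losert (1985). A maximum over a large class of sets admits no such reduction in general (see the remark after Theorem 2.2). Our main finding is that upper layers admit one, on every design, exactly when $d\le3$.

In Section 1 we compare the maxima of any two centered random vectors with the same covariances. The inequality has absolute constants for $d\le3$ and loses a logarithm otherwise.

In Section 2 we apply it to stationary errors. For $d\le3$ and errors of finite variance with spectral measure $\sigma$,

$$M_n/n\to0\text{ in probability}\quad\Longleftrightarrow\quad\int D_n\,d\sigma\to0. \tag{0.5}$$

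No mixing condition and no regularity of the design is assumed. For the *almost sure* law to hold for all errors satisfying (0.2), in any dimension, it is necessary that $D_n(\theta)\to0$ for each $\theta\ne0$, and sufficient that it do so at a certain logarithmic rate. We do not close the gap between these last two conditions.

In Section 3 we show that for $d\ge4$ the equivalence (0.5) is false, and that no other condition on the design and the covariances can replace it.

## 1. A comparison inequality

Fix $t_1,\dots,t_n$ and write $j\preceq k$ if $t_j\le t_k$. An *upper set* is a subset of $\{1,\dots,n\}$ closed upward under $\preceq$; these are the traces of the upper layers. We use the inner product $\langle x,y\rangle=n^{-1}\sum x_ky_k$ and the correspondingly normalized norms $\|\cdot\|_1$ and $\|\cdot\|_2$. Put

$$m(x)=\max_U\langle x,1_U\rangle,\qquad m^*(x)=\max_U|\langle x,1_U\rangle|.$$

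Integration over level sets gives

$$\langle x,g\rangle\le r\,m(x)\quad\text{if $g$ is nondecreasing and }0\le g\le r. \tag{1.1}$$

Let $\Lambda=\Lambda_n$ be $54$ if $d\le3$, and $2(1+\log n)$ if $d\ge4$.

**THEOREM 1.1.** *Let $\xi,\zeta$ be centered random vectors in $R^n$ with the same covariance matrix and $E\|\zeta\|_2^2\le1$. For every design and every $K\ge1$,*

$$E\,m^*(\xi)^2\le54K\big(\Lambda\,E\,m(\zeta)\big)^{1/3}+2E\|\zeta1_{\{|\zeta|>K\}}\|_2^2. \tag{1.2}$$

The proof replaces the maximum by a linear smoothing operator, which we build from random partitions. For $Q\subset\{1,\dots,n\}$, let $\mathrm{dist}_Q$ be the distance in the graph on $Q$ that joins comparable indices.

**LEMMA 1.2.** *For every $Q$ and every integer $w\ge1$ there is a random partition of $Q$ such that*

(i) *the largest $\mathrm{dist}_Q$-diameter of a part has expectation at most $\Lambda w$;*

(ii) *any two comparable indices are separated with probability at most $2/w$.*

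For $d\ge4$ we use the construction of Miller, Peng and Xu (2013). For $d\le3$ we use planarity, whose link with three-dimensional orders goes back to Schnyder (1989). We reduce to an intersection graph of connected plane sets and apply the method of Klein, Plotkin and Rao (1993), in two rounds as in Fujiwara and Papasoglu (2021). Partitions of such graphs are studied by Lee (2017) and can also be deduced from Davies (2025). We give a direct proof.

PROOF. *The case $d\ge4$.* Give each $v\in Q$ an independent exponential variable $E_v$ of mean $w$, and assign $x$ to the $v$ that maximizes $E_v-\mathrm{dist}_Q(x,v)$. Every part has diameter at most $2\max_v E_v$, which gives (i).

For all real $a$ we have $P(E_v>a+2)\ge e^{-2/w}P(E_v>a)$. Condition on the other variables and sum over $v$. This shows that the winner at $x$ leads by more than $2$ with probability at least $e^{-2/w}$. It then wins at every neighbor of $x$, which gives (ii).

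*The case $d\le3$.* We may take $d=3$. Let $\pi$ be the projection onto a plane along $(1,1,1)$. For $x\in Q$, let $R_x$ be the union of the projected segments $\pi[t_x,t_y]$, over $y\in Q$ with $x\preceq y$.

Then $R_x$ meets $R_{x'}$ if and only if $x$ and $x'$ have a common upper bound in $Q$. Indeed, suppose $z\in[t_x,t_y]$ and $z'\in[t_{x'},t_{y'}]$ have the same projection. They are comparable, say $z\le z'$, and then $y'$ is a common upper bound. The converse is clear.

Let $\Gamma$ be the intersection graph of the $R_x$. Comparable indices are adjacent in $\Gamma$, and $\mathrm{dist}_Q\le2\,\mathrm{dist}_\Gamma$. It suffices to find a partition into parts of $\Gamma$-diameter at most $27w$ that cuts each edge of $\Gamma$ with probability at most $2/w$. We may assume $\Gamma$ connected. The segments, with vertices at their endpoints and crossings, form a finite planar graph $G_0$. From now on each $R_x$ is regarded as a connected set of vertices of $G_0$.

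Let $f$ be the $\Gamma$-distance from a root. Cut $Q$ into bands $A=\{a\le f<a+w\}$, where $a$ runs through a uniformly chosen residue class mod $w$. A band with $a\le1$ has diameter at most $2w$ and is kept as a part.

For a band with $a\ge2$, let $B_0$ be the union of the $R_x$ with $f(x)\le a-2$. This set is connected in $G_0$. Call the components of the sets $R_y\setminus B_0$, $f(y)=a-1$, *fragments*. Each fragment is adjacent to $B_0$ in $G_0$. Let $H$ be the intersection graph whose *members* are the fragments and the sets $R_x$, $x\in A$. It has three properties:

- No member meets $B_0$.
- On $A$ we have $\mathrm{dist}_\Gamma\le\mathrm{dist}_H$.
- Every member is within $H$-distance $w$ of a fragment, as one sees by following a $\Gamma$-geodesic toward the root.

In each component of $H$, let $g$ be the distance from a root. Cut the component into bands $\{b\le g<b+w\}$, using a new uniform residue class. Let $C$ run through the connected components of these bands. The sets $\{x\in A:R_x\in C\}$ are the remaining parts. Each round cuts a given edge with probability at most $1/w$, so it remains to show that $C$ has $H$-diameter at most $27w$.

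This is clear if $b<2w+4$. Otherwise suppose that the diameter exceeds $27w$, so that it is at least $12w+16$. Since $C$ is connected, it has members $c_1,c_2,c_3$ at mutual $H$-distances at least $6w+8$. Let $B_1$ be the union of the members of $C$, and $B_2$ the union of the members with $g\le b-2w-4$. The sets $B_0,B_1,B_2$ are connected and disjoint.

From $c_i$ follow an $H$-geodesic toward the root until $g=b-2w-4$. From its member with $g=b-w-2$, take a second path, of length at most $w$, to a fragment. Let $W_i$ be the union of the members of the two paths. These members lie within distance $3w+3$ of $c_i$, so $W_1,W_2,W_3$ are disjoint.

On the second path $b-2w-2\le g\le b-2$, so its members avoid $B_1\cup B_2$. Let $A_i$ be the component of $W_i\setminus(B_1\cup B_2)$ that contains them. It is adjacent to $B_0$ through the fragment. It is adjacent to $B_1$, because the upper portion of the geodesic reaches $B_1$ and avoids $B_2$. It is adjacent to $B_2$, because the lower portion reaches $B_2$ and avoids $B_1$. Thus $A_1,A_2,A_3$ and $B_0,B_1,B_2$ form a $K_{3,3}$ minor of the planar graph $G_0$, a contradiction. ∎

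Averaging over random partitions is a known way of producing Lipschitz functions (Lee and Naor (2005)). Here it is combined with a minimax argument, so that one operator serves all upper sets.

**LEMMA 1.3.** *For $0<\varepsilon\le1$ there are a symmetric stochastic matrix $T$ and a vector $h$, depending only on $\varepsilon$ and the design, such that*

$$\|1_U-T1_U\|_1\le\varepsilon\quad\text{for every upper set }U, \tag{1.3}$$

$$\|Tx\|_1\le\varepsilon\|x\|_1+12\Lambda\varepsilon^{-2}m(x)-\langle x,h\rangle\quad\text{for every }x\in R^n. \tag{1.4}$$

PROOF. Put $r=12\Lambda\varepsilon^{-2}$. The pairs $(T,h)$ with $T$ symmetric and stochastic, $0\le h\le r$, and (1.4) valid form a compact convex set. The left side of (1.3) is convex in $T$. By the minimax theorem it is enough to find, for each *random* upper set $U$, a pair in this set with $E\|1_U-T1_U\|_1\le\varepsilon$.

Put $w=\lceil4/\varepsilon\rceil$ and $\rho=\varepsilon/(\Lambda w)$. The functions

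$$\alpha(k)=P(k\in U),\qquad s(k)=\lfloor\alpha(k)/\rho\rfloor$$

are nondecreasing. Partition each level set $Q$ of $s$ as in Lemma 1.2. Let $T$ be the expectation of the matrix that averages over the parts, and let $h=1+2s$.

If $j\preceq k$ lie in the same $Q$, then $P(1_U(j)\ne1_U(k))=\alpha(k)-\alpha(j)\le\rho$. For arbitrary $j,k\in Q$ this probability is therefore at most $\rho\,\mathrm{dist}_Q(j,k)$. By (i),

$$E|1_U(k)-T1_U(k)|\le\rho\Lambda w=\varepsilon\quad\text{for every }k.$$

To verify (1.4), let $u=T\,\mathrm{sign}(Tx)$, so that $|u|\le1$ and $\|Tx\|_1=\langle x,u\rangle$. By (ii), $|u(j)-u(k)|\le4/w\le\varepsilon$ for comparable $j,k$ in the same $Q$. Hence

$$\bar u(k)=\max\{u(j):j\preceq k,\ s(j)=s(k)\}$$

satisfies $|\bar u-u|\le\varepsilon$. The function $\bar u+h$ is nondecreasing within each $Q$. It is also nondecreasing from one $Q$ to another, because there $h$ rises by at least $2$. Its values lie between $0$ and $2+2/\rho\le r$. Now (1.1) gives

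$$\langle x,u\rangle\le\varepsilon\|x\|_1+\langle x,\bar u+h\rangle-\langle x,h\rangle\le\varepsilon\|x\|_1+r\,m(x)-\langle x,h\rangle.\qquad∎$$

PROOF OF THEOREM 1.1. By (1.3), $m^*(\xi)\le\|T\xi\|_2+\varepsilon^{1/2}\|\xi\|_2$. Since the covariances agree,

$$E\,m^*(\xi)^2\le2E\|T\zeta\|_2^2+2\varepsilon.$$

Let $\zeta'=\zeta1_{\{|\zeta|>K\}}$. Then $\|T\zeta\|_2^2\le K\|T\zeta\|_1+\|T\zeta\|_2\|\zeta'\|_2$, and so

$$\|T\zeta\|_2^2\le2K\|T\zeta\|_1+\|\zeta'\|_2^2.$$

Apply (1.4) and note that $E\langle\zeta,h\rangle=0$. We obtain

$$E\,m^*(\xi)^2\le6K\varepsilon+48K\Lambda\varepsilon^{-2}E\,m(\zeta)+2E\|\zeta'\|_2^2.$$

Take $\varepsilon^3=\Lambda E\,m(\zeta)$. If this number exceeds $1$, (1.2) is trivial; if it is zero, let $\varepsilon\downarrow0$. ∎

With $\Lambda=2(1+\log n)$, the proof applies to designs in any partially ordered set.

**COROLLARY 1.4.** *Let $d\le3$, and let $\{X_k\}$ be centered with $\{X_k^2\}$ uniformly integrable. The following are equivalent:*

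(a) *$M_n/n\to0$ in probability;*

(b) *$M_n^*/n\to0$ in probability;*

(c) *$\hat f_n$ is consistent.*

*If they hold, they hold on the same design for every centered sequence with uniformly integrable squares and the same covariances.*

PROOF. Rescale so that $EX_k^2\le1$. Under (a), $E M_n/n\to0$ by uniform integrability. Use (1.2) with $\zeta=X$, letting $n\to\infty$ and then $K\to\infty$. This gives (b) for every centered sequence with the covariances of $X$.

Next let $|f|\le B$ and $u=\hat f_n-f$. Since $\hat f_n$ is a projection on a convex set containing $f$, we have $\|u\|_2^2\le\langle X,u\rangle$. Given $J>0$, let $g$ be $\hat f_n$ truncated at $\pm(B+4J)$, and put $v=\hat f_n-g$. By (1.1), $\langle X,g-f\rangle\le4(B+4J)m^*(X)$. Also $|v|\le|u|$, and $v=0$ unless $|u|>4J$. Therefore

$$\langle X,v\rangle\le\tfrac14\|u\|_2^2+\|X1_{\{|X|>J\}}\|_2\|u\|_2.$$

Combining these bounds,

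$$\|\hat f_n-f\|_2^2\le8(B+4J)M_n^*/n+2\|X1_{\{|X|>J\}}\|_2^2. \tag{1.5}$$

So (b) implies (c).

Finally, for $f=0$ the projection satisfies $\langle X-\hat f_n,1_U\rangle\le0$ for every upper set $U$. Hence $M_n/n\le\|\hat f_n\|_2$, and (c) implies (a). ∎

## 2. Stationary errors

If $\{X_k\}$ is centered and stationary with finite variance, its spectral measure $\sigma$ is defined by $EX_jX_k=\int e((j-k)\theta)\,d\sigma(\theta)$.

**THEOREM 2.1.** *Let $\{t_k\}$ be any design in $R^d$, $d\le3$.*

(a) *Let $\{X_k\}$ be centered and stationary with finite variance. Then $M_n/n\to0$ in probability, and equivalently $\hat f_n$ is consistent, if and only if $\int D_n\,d\sigma\to0$.*

(b) *$M_n/n\to0$ in probability for every sequence satisfying* (0.2) *if and only if $D_n(\theta)\to0$ for every $\theta\ne0$.*

PROOF. (a) Normalize the variance to $1$ and put $\Delta_n=\int D_n\,d\sigma$. Let $\Theta$ have law $\sigma$, and let $\Phi$ be independent and uniform on $R/Z$. The centered sequence

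$$V_k=\sqrt2\cos2\pi(k\Theta+\Phi)$$

has the covariances of $X$. Clearly $E\,m(V)\le\sqrt2\Delta_n$. Theorem 1.1 with $\zeta=V$ and $K=\sqrt2$ gives, in every dimension,

$$E(M_n^*/n)^2\le86(\Lambda_n\Delta_n)^{1/3}. \tag{2.1}$$

This proves sufficiency.

Given $\Theta$, choose an upper layer attaining $D_n(\Theta)$ and average over $\Phi$. This shows that $E\,m^*(V)^2\ge\int D_n^2\,d\sigma\ge\Delta_n^2$. Necessity now follows from Corollary 1.4.

(b) Suppose $D_n(\theta)\to0$ for $\theta\ne0$. If $X$ satisfies (0.2) and has finite variance, then $\sigma\{0\}=0$, and (a) applies by dominated convergence. In general, replace $X_k$ by a centered truncation $X_k'$. This changes $EM_n/n$ by at most $E|X_1-X_1'|$, which can be made arbitrarily small.

Conversely, fix $\theta\ne0$ and let $X_k=\cos2\pi(k\theta+\Phi)$. Then $EM_n/n\ge D_n(\theta)/\pi$. For irrational $\theta$ this sequence satisfies (0.2). For $\theta=a/q$ in lowest terms it does so conditionally on $q\Phi$ mod $1$. In both cases bounded convergence gives $D_n(\theta)\to0$. This part of the argument is valid for every $d$. ∎

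A logarithmic rate removes the restriction on the dimension and gives the strong law.

**THEOREM 2.2.** *Let $\{t_k\}$ be a design in $R^d$. Let $\gamma>3$ if $d\le3$, and $\gamma>4$ if $d\ge4$. Suppose that*

$$D_n(\theta)=O\big((\log n)^{-\gamma}\big)\quad\text{for each }\theta\ne0, \tag{2.2}$$

*where the constant may depend on $\theta$. Then $M_n^*/n\to0$ a.s. for every sequence satisfying* (0.2).

PROOF. Write $X_k=F\circ\tau^k$, with $\tau$ invertible, measure preserving and ergodic. By the ergodic theorem, replacing $F$ by $F'$ changes $\limsup M_n^*/n$ by at most $E|F-F'|$. It is therefore enough to treat an $L^1$-dense set of centered $F$.

The symmetric closed sets

$$E_J=\{\theta:D_n(\theta)\le J(\log n)^{-\gamma}\text{ for all }n\ge2\}$$

increase to the complement of $\{0\}$. So each centered $F\in L^2$ is the $L^2$-limit of its spectral projections on the $E_J$, which are real and centered. Thus we may assume that $F\in L^2$ and that $\sigma$ is carried by one $E_J$.

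By (2.1), $E(M_n^*/n)^2=O((\log n)^{-\beta})$ for some $\beta>1$. The Borel–Cantelli lemma gives a.s. convergence along $n_i=\lfloor c^i\rfloor$, for each $c>1$. Between $n_i$ and $n_{i+1}$, the change in $M_n^*$ is at most $\sum_{n_i<k\le n_{i+1}}|X_k|$. The ergodic theorem then gives $\limsup M_n^*/n\le(c-1)E|X_1|$ a.s. Let $c\downarrow1$. ∎

If the variance is also finite, (1.5) shows that $\|\hat f_n-f\|_2\to0$ a.s. for every bounded nondecreasing $f$.

REMARK. Sinusoids are not an adequate test for general classes of sets. Take $t_k=k$ and the class of all sets $\{k:\cos2\pi(\sqrt2k^2+\beta k+\varphi)>0\}$. By Weyl's equidistribution theorem, which is uniform in $\beta$ and $\varphi$, the analogue of $D_n(\theta)$ tends to zero for each $\theta\ne0$. Yet for uniform $(\beta,\varphi)$ the sequence $X_k=\cos2\pi(\sqrt2k^2+\beta k+\varphi)$ satisfies (0.2), and its maximum is $\sum_{k\le n}X_k^+$.

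The condition in (0.5) involves the order in which the design is run. The next result identifies the errors for which a purely geometric condition suffices. Let $\kappa_n$ be the largest number of pairwise incomparable points among $t_1,\dots,t_n$.

**PROPOSITION 2.3.** *Let $\{X_k\}$ be centered and stationary with finite variance. If $EX_1X_k\to0$, then $M_n/n\to0$ in probability on every design with $\kappa_n=o(n)$, in any dimension. Otherwise this fails on some design in the plane with $\kappa_n=o(n)$.*

PROOF. By the theorem of Dilworth (1950), the indices up to $n$ split into $\kappa_n$ chains. Cut each chain into consecutive blocks $B$ of size $\ell$ and a shorter remainder. An upper layer splits at most one block of each chain, so

$$M_n\le\sum_B\Big|\sum_{k\in B}X_k\Big|+\Big(2\ell\kappa_n\sum_{k\le n}X_k^2\Big)^{1/2}.$$

If the covariances tend to zero, then $E(\sum_BX_k)^2=o(\ell^2)$ uniformly in $B$, as in Blum and Hanson (1960). Let $n\to\infty$ and then $\ell\to\infty$.

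If they do not, a subsequence of $\{X_k\}$ has a nonzero weak limit in $L^2$. So there are $c>0$, a random variable $V$ with $|V|\le1$, and an infinite set $H$ such that $EVX_k\ge c$ for $k\in H$. Call $B$ *admissible* if it is a translate of a finite subset of $H$. By stationarity and centering, $E(\sum_BX_k)^+\ge c|B|/2$ for such $B$.

Take a $j$-element subset of $H$ and select each of its translates independently with probability $j^{-1/2}$. Cover the remaining integers by singletons. Taking expectations shows that every sufficiently long interval $I$ splits into at most $(2j^{-1/2}+e^{-\sqrt j})|I|$ admissible sets.

Divide the positive integers into such intervals, letting $j\to\infty$ so slowly that the interval containing $n$ has length $o(n)$. Give each admissible set its own point on the line $y=-x$. Then $\kappa_n=o(n)$, while $EM_n\ge cn/2$. Since $M_n/n$ is uniformly integrable, it does not tend to zero in probability. ∎

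## 3. Dimension four

Planarity entered only in Lemma 1.2, but it cannot be dispensed with.

**THEOREM 3.1.** *There are a design in $R^4$ and two sequences satisfying* (0.2), *a bounded sequence $\{Y_k\}$ and a Gaussian sequence $\{Z_k\}$, which have the same covariances and for which*

(i) *$D_n(\theta)\to0$ for every $\theta\ne0$;*

(ii) *$M_n^*/n\to0$ a.s. for the errors $Y$;*

(iii) *$M_n/n\to E(Z_1^+)>0$ a.s. for the errors $Z$.*

Thus Corollary 1.4 and both parts of Theorem 2.1 fail for every $d\ge4$.

The idea is as follows. Locally, $Y$ will resemble one of $K$ periodic sequences, chosen at random, while $Z$ will have a small component of each period. Going up in the order will change the phase of only a few components, and any component can be chosen. This averages out $Y$ but hardly changes $Z$. We first show that such an order fits in $R^4$.

**LEMMA 3.2.** *Let $S$ be a nonempty subset of $Z_N=Z/NZ$, and let $L\ge2$ be an integer. There are a finite set $\mathcal P\subset R^4$, a probability $\nu$ on $\mathcal P$, and a map $\lambda:\mathcal P\to Z_N$ such that*

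(a) *if $p\le q$, then $\lambda(q)-\lambda(p)$ is a sum of at most $L$ elements of $S$;*

(b) *for each $s\in S$ there are random points $p,q$, both of law $\nu$, with*

$$P\{p\le q,\ \lambda(q)=\lambda(p)+s\}\ge1-2/L.$$

PROOF. Take the rooted tree with levels $0,\dots,L-1$ in which every internal vertex has $b=|S|L^2$ children. An element of $\mathcal P$ is a pair $(v,a)$, where $v$ is a vertex and $a$ assigns a mark in $S$ to every vertex *off* the path from the root to $v$. Declare $(v,a)\le(v',a')$ if $v'$ is $v$ or a descendant of $v$, and $a'$ is the restriction of $a$. Let $\lambda(v,a)$ be minus the sum of the marks. Going up in this order erases fewer than $L$ marks, so (a) holds.

To embed $\mathcal P$ in $R^4$, list the vertices in depth-first order twice, once from left to right and once from right to left, with parents before children. A vertex follows $v$ in both lists exactly when it is a proper descendant of $v$. It follows $v$ in at least one list exactly when it is off the path to $v$.

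Let $w_i(v,a)$ be the word formed by the marks after $v$ in the $i$th list, read backward. By the two facts just stated, $(v,a)\le(v',a')$ if and only if $w_i(v',a')$ is a prefix of $w_i(v,a)$ for $i=1,2$. The prefix order on words is itself the order of a tree, so it is the intersection of two depth-first orders. Ranks in the four resulting orders, with signs reversed, give the embedding.

Let $\nu_\ell$ be uniform on the pairs with $v$ at level $\ell$, and let $\nu=L^{-1}\sum_\ell\nu_\ell$. To prove (b), draw $q=(v',a')$ from $\nu$.

If $v'$ has level $\ell+1\ge1$, let $v$ be its parent, and form $p=(v,a)$ by giving $v'$ the mark $s$. Then $p\le q$ and $\lambda(q)=\lambda(p)+s$. Given the level, the density of $p$ with respect to $\nu_\ell$ is $|S|$ times the fraction of children of $v$ marked $s$. Under $\nu_\ell$ this density has variance at most $|S|/b=L^{-2}$.

If $v'$ is the root, which has probability $1/L$, draw $p$ from $\nu_{L-1}$.

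The law of $p$ is now within $1/L$ of $\nu$ in total variation. It can be corrected by changing $p$ on an event of probability at most $1/L$. ∎

Finite subsets of $R^4$ can be made mutually incomparable by translating them along $(1,-1,0,0)$. We use this twice below.

**LEMMA 3.3.** *Suppose also that $S=-S$, and let $\delta>0$. For all large $n$ there is a design $t_1,\dots,t_n$ in $R^4$ such that*

(a) *if $t_j\le t_k$, then $k-j$ is congruent mod $N$ to a sum of at most $L$ elements of $S$;*

(b) *for each upper layer $U$ there is $g:Z_N\to[0,1]$ with $|g(k+s)-g(k)|\le2/L$ for all $k$ and all $s\in S$, and with*

$$\sup_\theta\Big|\frac1n\sum_{k\le n}\big(1_U(t_k)-g(k)\big)e(k\theta)\Big|\le\delta. \tag{3.1}$$

PROOF. Take mutually incomparable copies of $\mathcal P$, indexed by $Z_N$. Draw $p_1,p_2,\dots$ independently from $\nu$, and let $t_k$ be the point $p_k$ in copy $k-\lambda(p_k)$. Then (a) follows from Lemma 3.2(a).

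The function $g(k)=P(t_k\in U)$ has period $N$. The coupling in Lemma 3.2(b) gives $g(k+s)\ge g(k)-2/L$, and the symmetry of $S$ gives the opposite bound.

The variables $1_U(t_k)-g(k)$ are independent, centered and bounded by $1$. The average in (3.1) has derivative at most $2\pi n$ in $\theta$. Hoeffding's inequality at $n^2$ equally spaced points therefore shows that the supremum tends to zero in probability. The upper layers have only finitely many traces on the copies of $\mathcal P$. So for all large $n$, some realization satisfies (3.1) for every $U$. ∎

Let $\mathcal M$ be the compact metrizable space of stationary laws of two-sided $0$–$1$ sequences, with the weak topology. We use two known facts.

- The weakly mixing laws form a dense $G_\delta$ in $\mathcal M$ (Parthasarathy (1962)).
- A centered stationary Gaussian sequence with continuous spectral measure is weakly mixing (Cornfeld, Fomin and Sinai (1982), Chapter 14).

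For $\mu\in\mathcal M$, let $Y$ be the coordinate sequence minus its mean, and let $Z$ be the centered Gaussian sequence with the same covariances. Write $|\theta|$ for the distance from $\theta$ to $0$ in $R/Z$. Call a finite design $t_1,\dots,t_n$ in $R^4$ *$\eta$-good* for $\mu$ if

$$\sup_{|\theta|\ge\eta}D_n(\theta)<\eta,\qquad E\,m^*(Y)<\eta,\qquad E\,m(Z)>E(Z_1^+)-\eta. \tag{3.2}$$

**LEMMA 3.4.** *For $0<\eta\le1/2$, the laws that have an $\eta$-good design form a dense open subset of $\mathcal M$.*

PROOF. For a fixed design the expectations in (3.2) are continuous in $\mu$, so the set is open.

For density it is enough to approximate an ergodic $\mu_0$. Take a realization of $\mu_0$ in which every word has its correct frequency. Let $\mu_p$ be the law obtained by repeating its first $p$ symbols periodically and applying a uniform shift. Then $\mu_p\to\mu_0$ as $p\to\infty$.

For large $K$, choose distinct primes $p_1,\dots,p_K$ in $[K,K^2]$ and put $\mu=K^{-1}\sum_i\mu_{p_i}$. Then $\mu\to\mu_0$ as $K\to\infty$. We show that $\mu$ has an $\eta$-good design when $K$ is large.

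Fix an integer $L\ge8/\eta$, independent of $K$. Let $N=p_1\cdots p_K$, let $H_i$ be the subgroup of $Z_N$ generated by $N/p_i$, and let $S=\bigcup_iH_i$. Use Lemma 3.3 with $\delta=\eta/(4N)$ and with $n$ a large multiple of $N$. We check the three conditions in turn.

*Sinusoids.* The integers $N/p_i$ have greatest common divisor $1$. So if $\theta\ne0$, some $(N/p_i)\theta$ is nonzero, and some positive multiple $s$ of $N/p_i$ has $|1-e(s\theta)|>1$. By compactness we can take $s\le s_0$ for all $|\theta|\ge\eta$, with $s_0$ independent of $n$. Shifting the index of summation by $s$ gives

$$|1-e(s\theta)|\,\Big|\sum_{k\le n}g(k)e(k\theta)\Big|\le2n/L+2s_0.$$

Hence $D_n(\theta)\le\delta+2/L+2s_0/n\le3\eta/4$ for large $n$.

*The sequence $Y$.* Each realization has the form $c_i+x_k$ for some $i$, where $x$ has period $p_i$, mean zero over a period, and $|x|\le1$. The constants satisfy $\max_i|c_i|\to0$ as $K\to\infty$.

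The sequence $x$ sums to zero on every coset of $H_i$, and $g$ varies by at most $2/L$ on such a coset. So $|\langle x,g\rangle|\le2/L$. Expanding $x$ in the characters of $Z_N$ and using (3.1) gives $|\langle x,1_U-g\rangle|\le N\delta$. Thus

$$m^*(Y)\le\max_i|c_i|+\eta/2<\eta\quad\text{for large }K.$$

*The sequence $Z$.* We may write $Z=K^{-1/2}\sum_iZ^{(i)}$, where the $Z^{(i)}$ are independent centered stationary Gaussian sequences, and $Z^{(i)}$ has period $p_i$ and variance at most $1$. A shift by an element of $H_i$ affects only $Z^{(i)}$. By Lemma 3.3(a), $t_j\le t_k$ implies

$$|Z_j-Z_k|\le W:=2LK^{-1/2}\max_{i,l}|Z_l^{(i)}|.$$

The maximum involves at most $K^3$ Gaussian variables, so $EW=O(LK^{-1/2}\sqrt{\log K})$.

Let $U$ be the upper layer generated by the points $t_j$ with $Z_j>0$. Every $t_k\in U$ has $Z_k\ge-W$. Therefore

$$m(Z)\ge\frac1n\sum_{k\le n}Z_k^+-W,$$

and the third condition holds for large $K$. ∎

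PROOF OF THEOREM 3.1. By Baire's theorem there is a weakly mixing $\mu$, other than the two point masses, that has a $1/j$-good design for every $j\ge2$. Let $n_j$ be the length of that design. The spectral measure of $Y$ is nonzero and continuous, so $Z$ is weakly mixing and $E(Z_1^+)>0$. Take $Y$ and $Z$ independent. Every positive power of the shift is then ergodic for the pair $(Y,Z)$.

The infinite design is run in stages. Stage $j$ consists of $r_j$ consecutive *pieces*, each a translate of the $1/j$-good design. All pieces, in all stages, are placed so as to be mutually incomparable. Upper sets can then be chosen in each piece separately.

Define the *defect* of a piece as

$$m^*(Y)+\|Z^+\|_1-m(Z),$$

computed on the indices of that piece. It is nonnegative, and in stage $j$ its mean is less than $2/j$.

If stage $j$ were continued forever, its defects would form a stationary ergodic sequence whose law does not depend on when the stage begins. So there is $R_j\ge1$ such that, with probability at least $1-2^{-j}$, the average of the first $r$ defects is below $2/j$ for all $r\ge R_j$. Choose $r_j\ge R_j$ successively so that

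$$r_jn_j\ge j\Big(\sum_{i<j}r_in_i+R_{j+1}n_{j+1}\Big).$$

Let $n$ fall in stage $j+1$. From the indices up to $n$, discard the stages before $j$ and the last piece if it is incomplete. If fewer than $R_{j+1}$ pieces of stage $j+1$ are complete, discard those too. The discarded indices form an initial and a final segment of $\{1,\dots,n\}$, of total length at most $n/j$. By the ergodic theorem they contribute $o(n)$ to $\sum_{k\le n}(|Y_k|+|Z_k|)$ a.s.

By the Borel–Cantelli lemma, a.s. for all large $n$ the remaining pieces have average defect below $2/j$, when weighted by their lengths. Hence $M_n^*=o(n)$ for $Y$, and $M_n=\sum_{k\le n}Z_k^+-o(n)$ for $Z$. This proves (ii) and (iii). The same decomposition gives $D_n(\theta)\le2/j$ for $|\theta|\ge1/j$, which proves (i). ∎

Theorem 3.1 shows that when $d\ge4$, the factor $\Lambda_n$ in (1.2) cannot be replaced by a constant. We do not know its smallest possible order for fixed $d\ge4$, nor the best exponents in (2.2).
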